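# A Complete Characterization of Returns to Scale in DEA by Reference Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone (1995) proposed reading the returns to scale of a BCC-projected DMU from those of the DMUs in its reference set. That rule can fail when all the reference DMUs have constant returns. We settle this case for positive data with fixed numbers $m$ of inputs and $s$ of outputs. Each of the $k$ efficient DMUs with constant returns receives a list of multipliers. One list from the reference set and the sign of the BCC dual variable $u_0$ then classify the projection, with no further linear program. Lists of length 1 suffice for $m+s\le3$, and of length 5 for $m+s=4$. For $m+s\ge5$ the best possible length is $\Theta(k^{r-1})$, where $r=\lfloor (m+s-1)/2\rfloor$.

We also consider all rules that use this sign and arbitrary labels on the reference DMUs. For the input oriented model with $n$ DMUs, where each inefficient DMU has a unique optimal solution, the number of bits needed per label is bounded for $m+s\le3$, is $\Theta(\log n)$ for $m+s=4$, and is $\Theta(n^{1-1/r})$ for $m+s\ge5$.

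**Keywords:** DEA, returns to scale, reference set, polytope, labeling scheme

## 1 Introduction

Banker, Charnes and Cooper (BCC, 1984) related returns to scale in DEA to the intercept of a supporting hyperplane. Banker and Thrall (1992) extended the criterion to points with several such hyperplanes. An inefficient DMU (Decision Making Unit) is assigned increasing, constant or decreasing returns (IRS, CRS or DRS) according to its projection on the frontier.

Tone (1995, Theorem 4; see also 1996) proposed to classify the projection from its reference set alone. An IRS member makes the projection IRS, a DRS member makes it DRS, and otherwise it is declared CRS. The first two clauses are correct for positive data, but the third is not. We claim no priority for noticing this. An erratum has appeared (Tone, 2005), and as we recall, the corrected theorem keeps only the first two clauses, although we were unable to consult its text.

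Later work examines the projected point itself. Zarepisheh, Soleimani-damaneh and Pourkarimi (2006) classify it by one further linear program. Krivonozhko, Førsund and Lychev (2012) showed that all relative interior points of a face have the same returns to scale, and argued that one should reason from these points to the reference DMUs. Krivonozhko et al. (2014) and Mehdiloozad et al. (2015) developed methods on this basis.

We return to Tone's question and ask what the reference DMUs must carry for the classification to be correct in every case. We obtain three results for positive data and fixed $m$ and $s$.

- Theorem 2 completes Tone's characterization, for every efficient activity and every reference set. It uses short lists of multipliers, computed from the efficient DMUs only, and one sign from the BCC dual solution.
- Theorem 3 shows that the order of the list length cannot be reduced.
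- Theorem 4 replaces the lists by arbitrary labels and finds the exact order of the label length in every dimension, for data without ties. In particular, a bounded number of classes of efficient DMUs can support such a rule if and only if $m+s\le3$.

To our knowledge these three results are new.

Sections 2 and 3 collect definitions and known facts. Section 4 gives the characterization and Section 5 proves its optimality. Section 6 treats Tone's hospital data, Section 7 the output orientation, and Section 8 the relation to other methods.

## 2 The BCC Model and Its Faces

There are $n$ DMUs with inputs $x_j\in R^m$ and outputs $y_j\in R^s$, forming the matrices $X$ and $Y$. All data are positive, except in Remark 1. We put
$$d=m+s,\qquad r=\lfloor (d-1)/2\rfloor,\qquad z_j=(-x_j,y_j)\in R^d,$$
and write any activity $(x,y)$ as $z=(-x,y)$. A vector of ones is denoted by $e$. Constants, including those implied by $O$, $\Omega$ and $\Theta$, depend only on $m$ and $s$.

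### 2.1 The BCC Model

The production possibility set is
$$P_B=\{(x,y)\mid x\ge X\lambda,\ y\le Y\lambda,\ e\lambda=1,\ \lambda\ge0\}.$$
For DMU$_o$, Phase I solves
$$\min\ \theta\quad\text{subject to}\quad X\lambda+s_x=\theta x_o,\quad Y\lambda-s_y=y_o,\quad e\lambda=1,\quad \lambda,s_x,s_y\ge0. \tag{1}$$
Phase II maximizes $es_x+es_y$ at the optimal value $\theta^*$. With $w=(v,u)$, the dual of (1) is
$$\max\ uy_o-u_0\quad\text{subject to}\quad vx_o=1,\quad wz_j\le u_0\ \ (j=1,\dots,n),\quad w\ge0. \tag{2}$$

An activity in $P_B$ is *efficient* if no other activity in $P_B$ dominates it. An efficient activity is a convex combination $z=\sum_j\lambda_jz_j$. For any such combination, $E=\{j\mid\lambda_j>0\}$ is called a *reference set* of $z$, and its members are efficient. A Phase II solution $\lambda^*$ gives an efficient activity, the *projection* of DMU$_o$, together with a reference set.

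**Definition 1.** A *support* is a pair $(w,u_0)$ with $w\ge0$, $w\ne0$ and $wz_j\le u_0$ for all $j$. It *touches* $z$ if $wz=u_0$. A *multiplier* is a vector $w$ such that $(w,0)$ is a support. A set of DMUs is *flat* if a single multiplier vanishes on all its members.

By complementary slackness, every optimal solution $(w^*,u_0^*)$ of (2) is a support touching the projection of DMU$_o$.

### 2.2 Counting Faces

We use the following standard consequence of the upper bound theorem (McMullen, 1970).

**Lemma 1.** *Let $d\ge3$ and let $Q$ be a polytope of dimension at most $d-1$.*

1. *If $Q$ has at most $j$ vertices, or at most $j$ facets, it has $O(j^r)$ faces.*
2. *If $Q$ has at most $j$ vertices, some vertex lies in $O(j^{r-1})$ faces.*

*Proof.* Part 1 is the upper bound theorem and its polar form.

For part 2, we may assume that there are exactly $j$ vertices. Pulling the vertices triangulates the boundary of $Q$ as the boundary complex of a simplicial polytope with $j$ vertices (Grünbaum, 2003, Section 5.2). This complex has $O(j^r)$ simplices. For a vertex $q$ of a proper face $G$, choose a simplex $\sigma\subseteq G$ with $q\in\sigma$ and $\dim\sigma=\dim G$. The pair $(q,\sigma)$ determines $(q,G)$. So there are $O(j^r)$ pairs $(q,G)$, and we average over $q$. □

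The order in part 1 is attained by the cyclic $(d-1)$-polytope with $j$ vertices, which is simplicial and has $\Theta(j^r)$ facets.

## 3 Returns to Scale of Efficient Activities

When (2) is solved for an efficient activity $z$, its optimal solutions are the supports that touch $z$ and satisfy $vx=1$. Like Tone, we classify $z$ by the following criterion.

**Theorem 1 (Banker and Thrall, 1992).** *An efficient activity has IRS if the supremum of $u_0$ over these solutions is negative, DRS if the infimum is positive, and CRS otherwise.*

The next lemma restates this criterion in the form we need. Its substance is known (Tone, 1995, proof of Theorem 3; Krivonozhko et al., 2012).

**Lemma 2.** *Let $E$ be a reference set of an efficient activity $z$.*

1. *A support touches $z$ if and only if it touches every member of $E$.*
2. *The activity $z$ has CRS if and only if $E$ is flat.*
3. *If $z$ has IRS, every support touching $z$ has $u_0<0$. If $z$ has DRS, every such support has $u_0>0$.*

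*Proof.* Part 1 follows from $wz-u_0=\sum_{j\in E}\lambda_j(wz_j-u_0)$, in which no term is positive.

The values of $u_0$ in Theorem 1 form a closed interval, being a linear image of a polyhedron. Hence $z$ has CRS exactly when $0$ is one of them. A multiplier has $v\ne0$ because outputs are positive, so it can be scaled to $vx=1$. With part 1, this proves part 2.

If $z$ does not have CRS, no touching support has $u_0=0$. Two touching supports of opposite signs would have a positive combination with $u_0=0$. So all have the same sign, and Theorem 1 gives part 3. □

## 4 Characterization of Returns to Scale

By a *CRS DMU* we mean an efficient DMU with CRS, and similarly for IRS and DRS. Every CRS DMU has a multiplier vanishing on it, but several CRS DMUs need not share one. We therefore let each CRS DMU keep enough multipliers to cover the flat sets in which it comes last. The idea of charging a set to a member of low degree comes from implicit representations of sparse graphs (Kannan, Naor and Rudich, 1992).

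**Theorem 2 (Characterization of Returns to Scale).** *For any positive data set, the CRS DMUs can be numbered $1,\dots,k$ and given lists $L_1,\dots,L_k$ of multipliers with*
$$|L_j|\le\begin{cases}1,& d\le3,\\ 5,& d=4,\\ Cj^{\,r-1},& d\ge5,\end{cases} \tag{3}$$
*so that the following holds. Let $z$ be any efficient activity, $E$ any reference set of $z$, and $(w^*,u_0^*)$ any support touching $z$.*

1. *If $E$ contains an IRS DMU, then $z$ has IRS. If $E$ contains a DRS DMU, then $z$ has DRS.*
2. *Otherwise, let $j$ be the highest-numbered member of $E$. Then $z$ has CRS if and only if $wz=0$ for some $w\in L_j$.*
3. *If there is no such $w$, then $u_0^*\ne0$, and $z$ has IRS if $u_0^*<0$ and DRS if $u_0^*>0$.*

*Proof.* Suppose $E$ contains an IRS DMU. Every support touching $z$ touches this DMU, and so has $u_0<0$ by Lemma 2. Thus $z$ has IRS. The DRS case is the same, which proves part 1. Part 3 follows from part 2 and Lemma 2. It remains to construct the lists and prove part 2 and (3).

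*Construction.* Let $K_k$ be the set of CRS DMUs. Given a set $K_j$ with $j$ members, put
$$Q_j=\operatorname{conv}\{z_i/(ex_i)\mid i\in K_j\}.$$
This polytope has dimension at most $d-1$. A multiplier is nonpositive on $Q_j$, so its zero set in $Q_j$ is a face. We call such a face a *zero face*.

Choose a vertex $q$ of $Q_j$ that lies in the fewest inclusion-maximal zero faces. Give the number $j$ to a DMU of $K_j$ whose normalized point is $q$. Let $L_j$ contain one multiplier for each maximal zero face through $q$. Remove this DMU to obtain $K_{j-1}$, and continue.

*Part 2.* Suppose $z$ has CRS. Then $E$ is flat, and $E\subseteq K_j$. The normalized points of $E$ lie in a zero face of $Q_j$, and hence in a maximal one. That face contains $q$, since $j\in E$. Its multiplier in $L_j$ vanishes on $E$ and therefore at $z$. The converse follows from Lemma 2.

*Length of the lists.* For $d\ge5$, use Lemma 1. For $d\le4$, observe that a chain of faces contains at most one maximal zero face. If $\dim Q_j\le1$, the faces through a vertex form one chain. This settles $d=2$.

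Let $d=3$ and let $Q_j$ be a polygon. It spans $R^3$, so it is not itself a zero face. The polar of the cone over $Q_j$ is generated by the outer normals belonging to the edges of $Q_j$. This polar contains $(v,u)=(0,-e)$, so one of these normals has a negative component. The corresponding edge is not a zero face. At an endpoint of that edge, the only possible zero faces are the endpoint and its other edge. They form one chain.

Let $d=4$. If $Q_j$ is a polygon, two chains cover the faces through a vertex. If $\dim Q_j=3$, then $Q_j$ is not a zero face, and Euler's formula gives a vertex of degree at most five. Pair each edge at this vertex with the next facet in cyclic order. This gives at most five chains, which cover all proper faces through the vertex. □

The lists depend only on the efficient DMUs, since for $w\ge0$ their constraints imply those of the other DMUs. For rational data and fixed $d$, the lists can be built in polynomial time: enumerate the faces of each $Q_j$, and test each for a vanishing multiplier by a linear program. After that, a projection is classified by at most $|L_j|$ inner products and the sign of $u_0^*$ from Phase I.

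**Remark 1 (Semipositive data).** Suppose $x_j$ and $y_j$ are only nonnegative and nonzero, and $d\ge3$. Then CRS means that some multiplier satisfies $wz=0<vx$. Apply the construction to all efficient DMUs, choosing $q$ by Lemma 1. For every face $G$ through $q$, store a relative interior point $w_G$ of the cone of multipliers vanishing on $G$, if there are any. The lists still have length $O(j^{r-1})$.

Let $j$ be the last member of $E$, and let $G$ be the smallest face of $Q_j$ containing the normalized points of $E$. The cone for $G$ consists of the multipliers vanishing at $z$. The nonnegative linear function $vx$ is positive somewhere on this cone exactly when it is positive at $w_G$. So $z$ has CRS if and only if $wz=0<vx$ for some $w\in L_j$. Otherwise, for a projection, the sign of $u_0^*$ in (2) decides, because $v^*x=\theta^*>0$. With zeros in the data, this test is applied to every reference set and part 1 is not used.

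## 5 Optimality of the Characterization

A data set is *tie-free* if every inefficient DMU has a unique Phase II solution. All data sets constructed in this section are positive and tie-free.

### 5.1 Lists of Multipliers

We begin with a projective change of coordinates that turns a point configuration into DEA data. Consider points $(p,g,h)\in R^{d-2}\times R\times R$ and triples $(\mu,\nu,\ell)$, where $\mu,\nu\in R$ and $\ell(p)=\ell_0+\ell_1p$ is affine.

**Lemma 3.** *Let $d\ge3$. Suppose we are given finitely many points, and finitely many "marked" triples with $\mu,\nu\ge0$ and $\mu+\nu>0$. Then there are activities $z(p,g,h)$ with positive inputs and outputs, and a linear bijection $(\mu,\nu,\ell)\mapsto(w,u_0)$, such that:*

1. *At each given point, $wz-u_0$ has the sign of $\mu g+\nu h-\ell(p)$.*
2. *We have $u_0=-\nu$, and the last component of $w$ is $\mu$.*
3. *For a marked triple, all other components of $w$ are positive.*
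4. *Points whose $p$-parts are affinely independent give linearly independent vectors $z$.*

*Proof.* Put $z^0=(-e,e)$ and $w^0=((s/m)e,e)$, so that $w^0z^0=0$. Let $e_d$ be the last unit vector. Let the columns of $B$ be a basis of the subspace of vectors $z$ with $w^0z=0$ and last component zero. Then $z^0$, $e_d$ and these columns form a basis of $R^d$. For $\varepsilon>0$ define
$$z(p,g,h)=\frac{z^0+\varepsilon Bp+\varepsilon^2g\,e_d}{1+\varepsilon^2h},$$
and define $(w,u_0)$ by
$$wz^0=-\nu-\varepsilon^2\ell_0,\qquad wB=-\varepsilon\ell_1,\qquad we_d=\mu,\qquad u_0=-\nu.$$
This is a linear bijection, and parts 2 and 4 are immediate. Substitution gives
$$wz-u_0=\frac{\varepsilon^2\,(\mu g+\nu h-\ell(p))}{1+\varepsilon^2h}.$$
As $\varepsilon\to0$, we have $z\to z^0$ and $w\to(\mu+\nu)w^0-\nu e_d^{T}$. A small $\varepsilon$ therefore gives positivity and parts 1 and 3. □

From now on we identify a triple with its image $(w,u_0)$.

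**Lemma 4.** *Let $d\ge3$. There is $c>0$ such that the following holds for large $k$ and $1\le M\le ck^r$. There are at most $k$ "benchmark" DMUs and a family $\mathcal S$ of $M$ sets of benchmarks. Each $S\in\mathcal S$ has a "test" DMU and a "blocker" DMU. For $T\subseteq\mathcal S$, let $D_T$ consist of all benchmarks, all tests, and the blockers of the sets in $T$. Then in $D_T$:*

1. *The benchmarks and blockers are CRS DMUs.*
2. *The test of $S$ is inefficient and has reference set $S$. Its optimal solutions of (1) and (2) are unique and do not depend on $T$.*
3. *Its projection has IRS if $S\in T$, and CRS if $S\notin T$.*
4. *No multiplier vanishes on two different sets of $\mathcal S$.*

*Proof.* Take a cyclic polytope $Q$ with vertices $(p_i,h_i)\in R^{d-2}\times R$, $i=1,\dots,k$. After a rotation, and a reflection if needed, no facet is vertical and at least half of the facets are upper facets. Let $\mathcal S$ consist of the vertex sets of $M$ upper facets. Only their vertices will be used.

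For $S\in\mathcal S$, the $d-1$ points $p_i$ with $i\in S$ are affinely independent. There is an affine $\ell_S$ with $h\le\ell_S(p)$ on $Q$ and equality exactly on that facet. For each vertex $i$ in use, a small tilt of some $\ell_S$ gives an affine $\ell^i$ with $h\le\ell^i(p)$ on $Q$ and equality only at $i$.

Let $(p_S,h_S)$ be the centroid of $S$. Choose $\delta>0$ so small that $h_S+\delta<\ell(p_S)$ for every $S$, whenever $\ell$ is some $\ell^i$ or some $\ell_{S'}$ with $S'\ne S$. Apply Lemma 3 to the points
$$\text{benchmarks: }(p_i,h_i,h_i),\qquad\text{blockers: }(p_S,\,h_S+\delta,\,h_S-\delta),$$
with marked triples $(1,0,\ell^i)$, $(1,0,\ell_S)$, $(1,0,\ell_S+\delta)$ and $(0,1,\ell_S)$.

Let $\bar z=(-\bar x,\bar y)$ be the mean of the benchmarks in $S$. The test of $S$ has $x_o=2\bar x$, and $y_o$ is $\bar y$ with its last component halved. Tests are dominated, so they do not change the supports. No support with $v\ne0$ touches a test.

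*Part 1.* The triples $(1,0,\ell^i)$ and $(1,0,\ell_S+\delta)$ are strictly positive multipliers. They vanish at benchmark $i$ and at the blocker of $S$, respectively.

*Part 2.* The support $(w,u_0)$ given by $(0,1,\ell_S)$ touches exactly the DMUs in $S$. The last component of $w$ is zero and the others are positive. Any feasible solution of (1) for the test of $S$ satisfies
$$0\ \ge\ \sum_j\lambda_j(wz_j-u_0)=(\tfrac12-\theta)\,vx_o+vs_x+us_y. \tag{4}$$
So $\theta\ge1/2$, and uniform weights on $S$ attain this value.

At $\theta=1/2$, (4) forces $\lambda$ to be supported on $S$ and all slacks but the last to vanish. Then $\sum_j\lambda_jz_j-\bar z$ is a multiple of $e_d$. The vector given by $(1,0,\ell_S)$ vanishes on $S$ and has last component 1, so this multiple is zero. By linear independence, $\lambda$ is uniform on $S$.

The last slack is positive. By complementary slackness, an optimal dual solution has $\mu=0$ and touches all of $S$. Hence it equals $\nu(0,1,\ell_S)$, where $\nu>0$ is fixed by $vx_o=1$. In particular $u_0^*<0$.

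*Parts 3 and 4.* A multiplier has $\nu=0$. If it vanishes on $S$, then $\ell=\mu\ell_S$, and $\mu>0$ because $w\ge0$ and $w\ne0$. Up to scale, the only candidate is therefore $(1,0,\ell_S)$. It vanishes on no other benchmark, which proves part 4. It is a multiplier exactly when the blocker of $S$ is absent. Lemma 2 and $u_0^*<0$ now give part 3. □

**Theorem 3 (Length of Lists).** *Let $d\ge5$. For every large $k$, there is a positive data set with at most $k$ CRS DMUs that has the following property. Suppose the CRS DMUs are given lists of multipliers, so that at every CRS projection some multiplier listed by a reference DMU vanishes. Then some list has length $\Omega(k^{r-1})$.*

*Proof.* Take $D_\emptyset$ with $M=\lfloor ck^r\rfloor$. By Lemma 4, its $M$ tests need $M$ different multipliers, and these are held in at most $k$ lists. □

### 5.2 Arbitrary Labels

Tone's rule gives each efficient DMU one of three labels. We now allow any labels, so that the lower bounds cover every way of encoding information in the reference DMUs.

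**Definition 2.** Fix $m$, $s$ and $n$. A *$b$-bit rule* is a function $\Phi$ with the following property. For every positive tie-free data set of $n$ DMUs, the efficient DMUs can be labeled by strings in $\{0,1\}^b$ so that
$$\Phi(\text{multiset of labels in the reference set},\ \operatorname{sign}u_0^*)$$
is the returns to scale of the projection, for every inefficient DMU and every optimal solution of (2). The labels may depend on the whole data set. Let $b(n)$ be the least $b$ for which such a rule exists.

By Lemma 2, it is enough for a rule to recognize the flat reference sets. The upper bounds rest on two lemmas.

**Lemma 5.** *Consider the reference sets of the inefficient DMUs in a tie-free data set. Each is affinely independent, has at most $d$ members, and consists of all DMUs on some face of $\operatorname{conv}\{z_1,\dots,z_n\}$. If $d\ge3$, any set $K$ of $j$ DMUs contains only $O(j^r)$ of them that are flat.*

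*Proof.* A projection lies in the relative interior of a face, and so is a combination with positive weights of all DMUs on that face. Every representation of the projection gives a Phase II solution, so there is only one. Hence these DMUs form the reference set and are affinely independent. They lie on a hyperplane, so there are at most $d$ of them.

It follows that distinct reference sets in $K$ span distinct faces of $Q=\operatorname{conv}\{z_i\mid i\in K\}$. If $\dim Q<d$, Lemma 1 gives the bound. Otherwise take an interior point $\hat z$ of $Q$, and put
$$Q^\circ=\{\xi\mid\xi(z_i-\hat z)\le1,\ i\in K\},\qquad\varphi(\xi)=1+\xi\hat z.$$
Suppose a multiplier $w$ vanishes on a reference set $E\subseteq K$. Then $w\hat z<0$. The point $\xi=w/(-w\hat z)$ lies in the face of $Q^\circ$ dual to $E$, and $\varphi(\xi)=0$.

Choose $\eta>0$ below all nonzero values of $|\varphi|$ at vertices of $Q^\circ$. On the face dual to $E$, either $\varphi$ vanishes identically, or its range contains $\eta$ or $-\eta$ as an interior point. So the relative interior of this face meets one of the three hyperplanes $\varphi=0$, $\varphi=\eta$ and $\varphi=-\eta$.

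Distinct faces whose relative interiors meet a hyperplane give distinct faces of the section of $Q^\circ$ by that hyperplane. Each of the three sections has dimension at most $d-1$ and at most $j$ facets. Lemma 1 completes the proof. □

The next lemma is the standard random construction of a separating family.

**Lemma 6.** *Let $r\ge2$ and $0\le\alpha,\beta\le n$. Let $U$ be the collection of subsets of $\{1,\dots,n\}$ with at most $d$ members. There is a family $F_{\alpha\beta}$ of functions $U\to\{0,1\}$ with*
$$\log|F_{\alpha\beta}|=O(\alpha^{1/r}\beta^{1-1/r}+\log n)$$
*such that, for any disjoint $U_1,U_0\subseteq U$ of sizes $\alpha$ and $\beta$, some member equals 1 on $U_1$ and 0 on $U_0$.*

*Proof.* If $\alpha\beta=0$, a constant function suffices. Otherwise, let a random function take the value 1 with probability $\alpha/(\alpha+\beta)$, independently at each argument. It fits a given pair $(U_1,U_0)$ with probability $\pi$, where
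$$\ln\frac1\pi=\alpha\ln\Big(1+\frac\beta\alpha\Big)+\beta\ln\Big(1+\frac\alpha\beta\Big)\le\Big(\frac r{r-1}+r\Big)\alpha^{1/r}\beta^{1-1/r}.$$
Here we used $\ln(1+t)\le t^a/a$ for $0<a\le1$. There are at most $|U|^{2n}$ pairs. By the union bound, $\lfloor2n\ln|U|/\pi\rfloor+1$ independent functions serve all of them with positive probability. □

**Theorem 4 (Length of Labels).** *For fixed $m,s\ge1$,*
$$b(n)\le8\quad(d\le3),\qquad b(n)=\Theta(\log n)\quad(d=4),\qquad b(n)=\Theta(n^{1-1/r})\quad(d\ge5).$$

*For $d\ge5$ the lower bound holds in a stronger form. Allow $\Phi$ to see also the indices and data of the evaluated DMU and its reference DMUs, and the full optimal solutions of (1) and (2). There is $c'>0$ such that, if $n$ is large, $0<\gamma<1/2$ and $b\le c'\gamma^2n^{1-1/r}$, then for every such $\Phi$ there is a positive tie-free data set on which every $b$-bit labeling misclassifies more than $(1/2-\gamma)\lfloor n/3\rfloor$ DMUs.*

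*Proof.* **Upper bound for $d\le3$.** By Lemma 5, the two-member reference sets are edges of a polytope of dimension at most three. They therefore form a planar graph. Color each edge according to whether it is flat.

Alon and Marshall (1998) proved that there is one graph on at most 80 vertices, with edges in two colors, into which every planar graph with edges in two colors has a color-preserving homomorphism. Label each efficient DMU by its image in that graph, together with one bit saying whether it has CRS. There are at most $160<2^8$ labels, and they decide flatness when $|E|\le2$. If $|E|=3$, only one hyperplane contains $E$, so $E$ is flat exactly when $u_0^*=0$.

**Upper bound for $d\ge4$.** Number the efficient DMUs from the last to the first, as follows. Suppose $j$ of them remain. They contain at most $Cj^r$ flat reference sets by Lemma 5, and at most $n$ non-flat ones. Each of these sets has at most $d$ members. So fewer than $j/2$ of the DMUs lie in more than $2dCj^{r-1}$ of the flat sets, and fewer than $j/2$ lie in more than $2dn/j$ of the non-flat sets. Give the number $j$ to a DMU of neither kind, and remove it.

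Thus DMU $j$ is the highest-numbered member of $\alpha_j$ flat and $\beta_j$ non-flat reference sets, where
$$\alpha_j\le2dCj^{r-1},\qquad\beta_j\le2dn/j. \tag{5}$$

If $d=4$, then $r=1$ and $\alpha_j=O(1)$. The label of DMU $j$ records $j$ and these flat sets, in $O(\log n)$ bits.

If $d\ge5$, the label records $j$, $\alpha_j$, $\beta_j$, and the index of a function in $F_{\alpha_j\beta_j}$ that separates the flat sets from the non-flat ones. By (5), the powers of $j$ cancel:
$$\alpha_j^{1/r}\beta_j^{1-1/r}=O\big(j^{1-1/r}(n/j)^{1-1/r}\big)=O(n^{1-1/r}).$$
So the label has $O(n^{1-1/r})$ bits.

In both cases, $\Phi$ reads the numbers of the reference DMUs and obtains flatness from the label with the highest number.

**Lower bound for $d\ge5$.** Apply Lemma 4 with $M=\lfloor n/3\rfloor$ and $k=\Theta(n^{1/r})$. For large $n$ we have $k+2M\le n$. Give the benchmarks and tests fixed indices, and fill each $D_T$ up to $n$ DMUs with copies of a test.

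Choose $T\subseteq\mathcal S$ uniformly at random. Fix one of the at most $2^{kb}$ labelings of the benchmarks. By part 2 of Lemma 4, the answers of $\Phi$ on the $M$ tests do not depend on $T$, even with the additional information. By part 3, they are wrong independently, each with probability at least $1/2$. By Hoeffding's inequality, the probability of at most $(1/2-\gamma)M$ errors is at most $\exp(-2\gamma^2M)$.

If $kb\le2\gamma^2M$, then $2^{kb}\exp(-2\gamma^2M)<1$. So for some $T$, every labeling makes more than $(1/2-\gamma)M$ errors. Since $M/k=\Theta(n^{1-1/r})$, this proves the stronger statement. Taking $\gamma=1/4$ gives the bound on $b(n)$.

**Lower bound for $d=4$.** Let $k=\lfloor\sqrt n\rfloor$, and write $p=(p',p'')$. Apply Lemma 3 to the points
$$A_i=((i,0),-i^2,0),\qquad B_i=((i,1),-i^2,2i)\qquad(0\le i\le k).$$
Mark the triples $t_i=(1,0,\,i^2-2ip')$ and, for $i\le j$,
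$$t_{ij}=\big(1,\ \ j-i+\tfrac14,\ \ i^2-2ip'+(j^2-i^2+\tfrac j2)\,p''\big).$$
For $t_{ij}$, the expression $\mu g+\nu h-\ell(p)$ equals $-(l-i)^2$ at $A_l$, and $-(l-j)^2+(l-j)/2$ at $B_l$. So $t_{ij}$ is a support with $w>0$ and $u_0<0$ that touches only $A_i$ and $B_j$.

For each $i\le j$, add a test $(2\bar x,\bar y)$, where $(\bar x,\bar y)$ is the mean of these two DMUs. Fill up to $n$ DMUs with copies of a test, which is possible for large $n$. As in (4), this test has a unique solution, with $\theta^*=1/2$ and reference set $\{A_i,B_j\}$. A positive multiple of $t_{ij}$ is optimal in (2).

The set $\{A_j,B_j\}$ is flat, with multiplier $t_j$. We claim that $\{A_i,B_j\}$ is not flat when $j\ge i+2$. Suppose a multiplier $(\mu,0,\ell)$ vanishes on it, and put $\psi=\mu g-\ell(p)$. Then $\mu\ge0$, and
$$0\ \ge\ \psi(A_{i+1})+\psi(B_{j-1})=\psi(A_i)+\psi(B_j)+2\mu(j-i-1)=2\mu(j-i-1).$$
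So $\mu=0$, and $\ell$ vanishes at $(i,0)$, $(i+1,0)$ and $(j,1)$. This gives $\ell=0$ and $w=0$, a contradiction.

Now let $i<j$ be even. The tests of $\{A_i,B_j\}$ and $\{A_j,B_j\}$ have IRS and CRS projections, respectively, and both admit $u_0^*<0$. Hence $A_i$ and $A_j$ need different labels. Therefore $2^b\ge k/2$, and $b(n)\ge\frac12\log_2n-O(1)$. □

**Corollary 1.** *A rule in the sense of Definition 2 can use a number of labels that is bounded independently of $n$ if and only if $m+s\le3$.*

## 6 A Numerical Example

Tone's (1995) example has 14 hospitals and $d=4$, so Theorem 2 needs at most five multipliers per CRS hospital. The reference set of H5 is {H2, H3, H10}. All three have CRS, and the 1995 table accordingly classifies H5 as CRS. Table 1 shows the relevant data and two combinations of them.

**Table 1: Four Hospitals and Two Combinations**

| | Doctor | Nurse | Outpatient | Inpatient |
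|---|---:|---:|---:|---:|
| H2 | 3985 | 25643 | 135871 | 130580 |
| H3 | 4324 | 26978 | 133655 | 168473 |
| H6 | 5376 | 37562 | 182576 | 217615 |
| H10 | 8554 | 48955 | 257370 | 312877 |
| 7 H2 + 29 H3 | 153291 | 961863 | 4827092 | 5799777 |
| 11 H6 + 11 H10 | 153230 | 951687 | 4839406 | 5835412 |

The last row uses less of both inputs and produces more of both outputs than the row above it. Any support touching H2 and H3 therefore satisfies
$$36u_0=w(7z_2+29z_3)<w(11z_6+11z_{10})\le22u_0,$$
so $u_0<0$. No multiplier vanishes at the projection of H5, and part 3 of Theorem 2 gives its correct class, IRS.

## 7 The Output Oriented Case

The dual of the output oriented BCC model is
$$\min\ vx_o+u_0\quad\text{subject to}\quad uy_o=1,\quad wz_j\le u_0\ \ (j=1,\dots,n),\quad w\ge0.$$
Its optimal solutions are supports touching the output oriented projection, which is efficient after Phase II. Theorem 2 does not depend on how the efficient activity was obtained, so the same lists serve both orientations. The proofs of the upper bounds in Theorem 4 also apply unchanged. The lower bounds have been stated and proved for the input orientation.

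## 8 Comparisons with Other Methods

### 8.1 Tone (1995, 1996, 2005)

Part 1 of Theorem 2 is the valid part of Tone's theorem, with his proof. Parts 2 and 3 decide the remaining case. Lemma 4 shows that some added information is unavoidable once $m+s\ge3$. Two data sets can agree on the evaluated DMU, its reference DMUs, their returns to scale, and the solutions of (1) and (2), and still give different answers.

### 8.2 Methods Applied to the Projected Point

Zarepisheh et al. (2006) and Mehdiloozad and Sahoo (2015) solve a CCR (constant returns) model at the projection. Krivonozhko et al. (2014) and Mehdiloozad et al. (2015) find a relative interior point of the minimum face and then determine its returns to scale. These methods return to the data set for each such point. Theorem 2 needs only a list held by one reference DMU. It also covers their choice of projection, because it allows any efficient activity and any reference set.

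### 8.3 Enumeration of Facets

One may instead enumerate the efficient faces and facets, as in Olesen and Petersen (2003), and test each projection against all CRS hyperplanes. By Lemma 4, order $k^r$ hyperplanes may be needed. Theorem 2 tests only $O(k^{r-1})$, and Theorem 3 shows that no assignment of lists to the DMUs has a smaller order of maximum length.

## 9 Conclusion

For positive data, the returns to scale of every BCC projection can be decided from lists attached to the reference DMUs and the sign of one dual variable. In each fixed dimension we have found the order of the list length, and for tie-free data the order of the label length under any encoding.

These bounds concern the information held by the DMUs, not total running time. Building the lists can cost more than solving one linear program per DMU. The labels in Theorem 4 are existence results and may depend on the observed reference sets and their classes. We do not know whether the constant 5 in (3) is best possible. Nor do we know whether, for $d\ge5$, labels of $O(n^{1-1/r})$ bits can serve all efficient activities at once.
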